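\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EqvCont}{\mathrm{EqvCont}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Universal Approximation under Categorical Symmetry:\\
A Necessary and Sufficient Condition for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Approximation under Categorical Symmetry}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine when exactly equivariant ReLU networks are universal for a symmetry described by a category. Let $X$ be a finite-dimensional feature functor on an arbitrary small category. We prove that equivariant ReLU networks, with $X$ and one scalar channel as input, are dense in the continuous equivariant maps into every target if and only if the transports of $X$ generate finitely many linear relations between any two objects. No measure, averaging operator or hypothesis on the target is needed, and the networks attain the rate of ordinary piecewise linear interpolation. For finitely generated categories we prove a Burnside-type theorem, which makes the condition decidable for rational transports. We also classify the finite quivers on which universality holds for all inputs and targets, and show that the classification is the same for arbitrary Lipschitz networks. The results specialize to exact criteria for groups, monoids, hierarchies and cellular sheaves.
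\end{abstract}

\section{Introduction}\label{sec:intro}

A network with a built-in symmetry should still be able to approximate every continuous map with that symmetry. For a finite group this is easy to arrange: approximate the target, then average over the group. Many transformations of data, such as restriction, duplication and pooling, are not invertible, and then there is in general no averaging operator.

Maruyama~\cite{Maruyama25} treats such symmetries uniformly, with features as functors and equivariant models as natural transformations. The universal approximation theorem (UAT) of~\cite{Maruyama25} postulates a substitute for averaging, the \emph{equivariant compilation} assumption (EC). For a finite category with counting measures, (EC) makes the target a retract of a coinduced functor, and hence injective. Every real representation of a finite group is injective, but sheaves and representations of posets usually are not. This leaves open the basic question: \emph{for which categorical symmetries are exactly equivariant networks universal?}

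We answer it for ReLU networks on finite-dimensional features. A map that commutes with the transports also preserves every relation obtained by following transports forwards and backwards and by intersecting the results. Even a finite category can generate infinitely many such relations. For example, take the three transports $\R^2\to\R$ given by $x$, $y$ and $x+y$. A continuous equivariant self-map amounts to a solution of $f(x)+g(y)=h(x+y)$, so it is affine. We show that an infinite supply of relations is the only obstruction. Table~\ref{tab:examples} gives some consequences.

\begin{table}[h]
\centering
\caption{When equivariant ReLU networks with a scalar channel are universal.}\label{tab:examples}
\begin{tabular}{l@{\qquad}l}
\hline
\textbf{Input} & \textbf{Universal for all targets}\\
\hline
Representation of any group & iff its image is finite\\
Signals under copying and erasing & always\\
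Histograms under merging of any two bins & no, given three bins\\
Sheaf with invertible restrictions & iff its monodromy is finite\\
All sheaves on a connected graph & iff the graph is a path\\
All features on a tree, transports to the root & always\\
All features on a tree, transports from the root & iff ADE with minuscule root\\
\hline
\end{tabular}
\end{table}

We prove three theorems.
\begin{enumerate}
\item On every small category, ReLU universality with a scalar channel is equivalent to finiteness of the generated relations, and to the existence of one equivariant analogue of the hard $\tanh$ activation. A fixed encoder followed by a natural linear layer is then universal (Theorem~\ref{thm:main}).
\item On a finitely generated category, failure is always witnessed by a single matrix of infinite order. Hence universality is decidable for rational transports (Theorem~\ref{thm:burnside}).
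\item A finite connected quiver admits a UAT for all inputs and targets exactly when only finitely many indecomposable representations have a nonzero global section, each unique up to scale. Other Lipschitz activations do not enlarge this class (Theorem~\ref{thm:quiver}).
\end{enumerate}

Earlier UATs mostly concern finite or compact groups~\cite{Yarotsky,Maron}; rates for several groups are given in~\cite{Siegel}, and a failure of polynomial universality for $SL_2(\R)$ in~\cite{LawrenceHarris}. The order-equivariant UAT of~\cite{Maruyama26} averages over a finite group acting on a poset. Nonlinear quiver-equivariant maps were studied in dynamics in~\cite{NRS}. Closest to our necessary condition is the study of piecewise linear equivariant maps by Gibson, Tubbenhauer and Williamson~\cite{GTW} for finite groups and by Aiello~\cite{Aiello} for compact groups. The compact-group case of our criterion follows from~\cite[Corollary~2.9]{Aiello}.

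Our proofs borrow several ideas. We use the calculus of relations of~\cite{FreydScedrov}, and the classical fact that three complementary permuting congruences encode addition~\cite{Gumm}. The induction follows the pattern of Reedy categories with automorphisms~\cite{BergerMoerdijk}. It extends maps with values in step functions, in the spirit of~\cite{HartmanMycielski}, and then averages over one parameter as in the Lov\'asz extension~\cite{Lovasz}. Theorem~\ref{thm:burnside} parallels the Burnside theorem for matrix semigroups~\cite{McNZ}. Theorem~\ref{thm:quiver} is modelled on Gabriel's theorem~\cite{Gabriel}, and its proof uses composites of reflection functors~\cite{BGP}. Rooted trees and forbidden minors play a similar role in Kinser's work on tensor products~\cite{Kinser}.

Section~\ref{sec:setup} gives the definitions, Section~\ref{sec:uat} the theorems and an outline of the main proof, and Section~\ref{sec:conclusion} the remaining questions. The appendices contain the complete proofs and the specializations.

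\section{Equivariant ReLU Networks and Definable Relations}\label{sec:setup}

All vector spaces are real, finite-dimensional and equipped with a Euclidean norm. Let $\C$ be any small category. It may have infinitely many objects and arrows.

\subsection{Feature functors and networks}

\begin{definition}[Equivariant maps, after~\cite{Maruyama25}]
A \emph{feature functor} is a functor $X:\C^{\op}\to\mathbf{Vect}$, and the maps $X(u)$ are its \emph{transports}. The space $\EqvCont(X,Y)$ consists of the families of continuous maps $\Phi_a:X(a)\to Y(a)$ with
\[
Y(u)\circ\Phi_a=\Phi_b\circ X(u)\qquad(u:b\to a).
\]
It carries the topology of uniform convergence on compact sets at finitely many objects.
\end{definition}

A map is \emph{piecewise linear} (PL) if finitely many closed convex polyhedra cover its domain and it is affine on each. The PL maps between vector spaces are exactly the maps computed by finite ReLU networks~\cite[Theorem~2.1]{Arora}.

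\begin{definition}[Equivariant networks]
Let $\ReLU(X,Y)\subseteq\Lip(X,Y)$ be the subspaces of $\EqvCont(X,Y)$ in which every component is PL, respectively globally Lipschitz.
\end{definition}

We require equivariance of the network as a whole. Our negative results therefore apply in particular to layerwise equivariant architectures.

\begin{definition}[Gate and clipping]
The \emph{scalar channel} $\one$ is the constant functor with value $\R$. The \emph{gate} of $X$ is the natural map $\one\oplus X\Rightarrow X$, $(t,x)\mapsto tx$. A \emph{clipping} of a vector space is a bounded PL self-map that equals the identity near $0$. A \emph{clipping of $X$} is an element of $\ReLU(X,X)$ whose components are clippings.
\end{definition}

A \emph{grid} in $X$ is a family of finite sets $Z(a)\subset X(a)$ stable under the transports. It defines a feature functor $\R[Z]$ with basis $\{[z]:z\in Z(a)\}$ at $a$ and transports $[z]\mapsto[X(u)z]$.

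\subsection{Relations generated by the transports}

A \emph{linear relation} from $V$ to $W$ is a subspace $\varrho\subseteq V\oplus W$. Relations are composed like maps, and $\varrho^\circ$ denotes the converse. We identify linear maps with their graphs.

\begin{definition}[Relational finiteness]
Let $\Rel(X)$ be the smallest family of linear relations between the spaces $X(a)$ that contains all transports and all zero maps and is closed under composition, converse and intersection. We call $X$ \emph{relationally finite} if, for all objects $a,b$, it contains only finitely many relations from $X(a)$ to $X(b)$.
\end{definition}

The constraints hidden in $\Rel(X)$ often act on subquotients of the feature spaces, so we give these a name.

\begin{definition}[Sorts]
A \emph{sort} at $a$ is a quotient $D/K$, where $K\subseteq D\subseteq X(a)$ and $\{(x,y)\in D\oplus D:x-y\in K\}$ belongs to $\Rel(X)$. A linear relation or map between sorts $D/K$ and $D'/K'$ is \emph{definable} if its preimage in $D\oplus D'$ belongs to $\Rel(X)$.
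\end{definition}

\section{Category-Equivariant Universality}\label{sec:uat}

\begin{theorem}[Criterion for universal approximation]\label{thm:main}
For a feature functor $X$ on a small category, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item $\ReLU(\one\oplus X,Y)$ is dense in $\EqvCont(\one\oplus X,Y)$ for every feature functor $Y$.
\item The gate of $X$ lies in the closure of $\ReLU(\one\oplus X,X)$.
\item $X$ has a clipping.
\item $X$ is relationally finite.
\end{enumerate}
If they hold, then $\ReLU(X,Y)$ is also dense in $\EqvCont(X,Y)$, in the following uniform sense. For every finite set $F$ of objects and every $R>0$ there is a constant $C$ such that, for each $0<h<1$, there are a grid $Z$ and an encoder $\Lambda\in\ReLU(X,\R[Z])$ with these properties at each $a\in F$, where $d=\dim X(a)$.
\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=2.4em]
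\item $|Z(a)|\le Ch^{-d}$, and $\Lambda_a$ is computed by a ReLU network of depth at most $C$ with at most $Ch^{-d}$ nonzero weights.
\item For every $Y$ and every $\Phi\in\EqvCont(X,Y)$, the natural linear map $\theta:\R[Z]\Rightarrow Y$, $[z]\mapsto\Phi(z)$, satisfies
\[
|\theta_a\Lambda_a(x)-\Phi_a(x)|\le\sup_{|x'-x|\le Ch}|\Phi_a(x')-\Phi_a(x)|\qquad(|x|\le R).
\]
\end{enumerate}
\end{theorem}

The encoder depends on neither $Y$ nor $\Phi$. Only the linear layer $\theta$ has to be learned, and $\theta\circ\Lambda$ is exactly equivariant for every natural linear $\theta$.

\begin{theorem}[Burnside theorem and decidability]\label{thm:burnside}
Suppose that $\C$ has finitely many objects and is generated by finitely many arrows. Then $X$ is relationally finite if and only if every definable automorphism of every sort has finite order. If the generating transports are given as rational matrices, the conditions of Theorem~\ref{thm:main} are decidable.
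\end{theorem}

Feature functors on a free category are quiver representations. We draw arrows in the direction of the transports. A \emph{global section} of $X$ is a natural linear map $\one\Rightarrow X$. An \emph{in-tree} is a tree whose arrows all point towards one vertex. Suppose that a tree contains arrows
\[
v_k\to\cdots\to v_1\to v_0,\qquad v_0\to d,\qquad v_0\to d'\qquad(k\ge0),
\]
and that no other arrow meets $v_0,\dots,v_k$. Reversing these $k+2$ arrows is called a \emph{fold}.

\begin{theorem}[Classification of quivers]\label{thm:quiver}
For a finite connected quiver $Q$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item $\ReLU(X,Y)$ is dense in $\EqvCont(X,Y)$ for all representations $X,Y$.
\item $\Lip(X,Y)$ is dense in $\EqvCont(X,Y)$ for all representations $X,Y$.
\item Up to isomorphism, only finitely many indecomposable representations have a nonzero global section, and each has a one-dimensional space of them.
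\item $Q$ is a tree that can be turned into an in-tree by folds.
\end{enumerate}
\end{theorem}

\paragraph{Proof outline of Theorem~\ref{thm:main}.}

\emph{Step 1 (Necessity).} An approximation of the gate yields a bounded natural PL map close to the identity. Every subspace preserved by such a map is spanned by bias vectors of its affine pieces. Hence it preserves only finitely many relations.

\emph{Step 2 (Extension to one sort).} We round each input to a finite set, using a parameter $t\in[0,1)$. Compatible roundings on the proper subspaces and quotients of a sort extend to the sort itself. Either the sort is a fibre product of two quotients and the extension is forced, or it has a largest proper quotient and we extend along the fibres.

\emph{Step 3 (Induction).} Induction on dimension gives roundings and clippings that commute with all definable maps.

\emph{Step 4 (The network).} The encoder returns the distribution of the rounded input when $t$ is uniform. This distribution is a natural PL function of the input.

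\section{Conclusion}\label{sec:conclusion}

For ReLU networks, the property of finite groups that extends to categories is the finiteness of the relations generated by the input transports. It is necessary, it is sufficient for all targets, and it can be tested.

Three questions lie outside these results. We do not characterize universality for one fixed target, or for a fixed input without a scalar channel; there relational finiteness is proved only to be sufficient. We do not treat infinite-dimensional feature fields. Finally, exact multiplicative gates, which~\cite{Maruyama25} allows, are not globally Lipschitz. Theorem~\ref{thm:main} says precisely when ReLU networks can approximate such a gate, but not when adding gates restores universality.

\appendix

\section{Proof of the Criterion for Universal Approximation}

We begin with two lemmas on sorts. Taking preimages commutes with composition, converse and intersection, so definable relations between sorts are closed under these operations. Identities are definable. So are zero maps, as one sees by composing a zero map $X(a)\to X(b)$ with the relations that define the two sorts.

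A subspace $A$ of a sort $V$ is \emph{definable} if $\Delta_A=\{(x,x):x\in A\}$ is definable. A subspace $N$ is a \emph{congruence} on $V$ if $E_N=\{(x,y)\in V\oplus V:x-y\in N\}$ is definable. In these cases $A$ and $V/N$ are sorts at the same object as $V$, and the inclusion and the quotient map are definable.

\begin{lemma}[Calculus of sorts]\label{lem:calc}
\begin{enumerate}
\item The image of a definable subspace under a definable relation is definable. Definable subspaces are closed under intersection. They include all congruences, and the fixed space $\Fix(g)$ of every definable automorphism $g$.
\item Kernels of definable maps are congruences. The congruences on $V$ are closed under sum and intersection and include $0$ and $V$.
\item Let $A\subseteq V$ be definable, $N$ a congruence on $V$, and $K$ a congruence on $A$. Then $N\cap A$ is a congruence on $A$, the subspace $A+N$ is definable, and $K+N$ is a congruence on $A+N$.
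\item Every $c\in\EqvCont(X,X)$ with $c(0)=0$ preserves all relations in $\Rel(X)$. It induces self-maps of the sorts that commute with all definable maps.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use $\Delta_{\varrho(A)}=(\varrho\Delta_A\varrho^\circ)\cap\Id$, $\Delta_{A\cap A'}=\Delta_A\cap\Delta_{A'}$, $N=E_N(0)$ and $\Delta_{\Fix(g)}=g\cap\Id$; the subspace $0$ is the image of a zero map. For (2), use $E_{\ker f}=f^\circ f$, $E_{N+N'}=E_NE_{N'}$ and $E_{N\cap N'}=E_N\cap E_{N'}$. In (3), $N\cap A$ is the kernel of $A\to V/N$, and $A+N=E_N(A)$. If $E$ is congruence modulo $K$ on $A$, then $E_NEE_N$ is congruence modulo $K+N$ on $A+N$. For (4), the relations preserved by $c$ include the transports and zero maps and are closed under the three operations. \qed
\end{proof}

Say that $X$ \emph{defines doubling} if $x\mapsto2x$ is definable on some nonzero sort. Its powers then show that $X$ is not relationally finite.

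\begin{lemma}[Distributivity]\label{lem:double}
If the lattice of congruences on some sort is not distributive, then $X$ defines doubling.
\end{lemma}

\begin{proof}
The lattice is modular, so it contains three distinct elements with a common pairwise meet $K_-$ and a common pairwise join $K_+$~\cite{Birkhoff}. They give three pairwise complementary congruences on the sort $P=K_+/K_-$. In suitable coordinates, $P=U\oplus U$ with $U\ne0$, and these congruences are $U\oplus0$, $0\oplus U$ and the diagonal.

The projection $\Delta_NE_{N'}$ onto one of them along another is definable. Identify $U$ with the sort $U\oplus0$. The maps $p_1(x,y)=x$ and $p_3(x,y)=x-y$ are such projections, and $p_2(x,y)=y$ is a composite of two. The relation $p_1(p_2\cap p_3)^\circ$ sends $y$ to $(2y,y)$ and then to $2y$. \qed
\end{proof}

\subsection{Proof Step 1}

\begin{lemma}[Bounded approximations of the identity]\label{lem:bounded}
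If the gate lies in the closure of $\Lip(\one\oplus X,X)$, then $\Id_X$ is a limit of natural maps that fix $0$ and have bounded continuous components, and $X$ does not define doubling. Under \textup{(ii)} or \textup{(iii)}, $\Id_X$ is a limit of such maps with PL components.
\end{lemma}

\begin{proof}
Let $\Psi\in\Lip(\one\oplus X,X)$ tend to the gate. The map $x\mapsto\Psi(1,x)-\Psi(0,x)$ is natural, has bounded components and tends to the identity. Its value at $0$ is a natural constant tending to $0$, which we subtract. The result is PL if $\Psi$ is. On a sort with definable doubling it induces a bounded map that commutes with doubling, hence the zero map. Convergence to the identity then forces the sort to be zero.

If $c$ is a clipping, use $x\mapsto m\,c(x/m)$ with $m\to\infty$. \qed
\end{proof}

\begin{lemma}[Invariant subspaces are spanned by biases]\label{lem:bias}
Let $c:E\to E$ be a bounded PL map with $|c(x)-x|<1$ whenever $|x|=1$. Then only finitely many linear subspaces $W$ satisfy $c(W)\subseteq W$.
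\end{lemma}

\begin{proof}
Let $c(x)=T_jx+b_j$ on polyhedra $P_1,\dots,P_m$ covering $E$, and suppose that $c(W)\subseteq W$. Let $J$ be the set of $j$ for which $P_j\cap W$ has nonempty interior in $W$. These sets cover $W$, because their union is closed and dense. For $j\in J$, the affine map $T_jx+b_j$ sends an open subset of $W$ into $W$. It therefore sends all of $W$ into $W$, and so $b_j\in W$.

We claim that the $b_j$ with $j\in J$ span $W$, which proves the lemma. Otherwise there is a unit vector $x\in W$ orthogonal to all of them. The continuous function $\varphi(t)=\langle c(tx),x\rangle/t$ on $(0,\infty)$ takes its values in the finite set $\{\langle T_jx,x\rangle:j\in J\}$, so it is constant. It tends to $0$ at infinity because $c$ is bounded. But $\varphi(1)>0$, a contradiction. \qed
\end{proof}

Assume (ii) or (iii), and fix objects $a,b$. Lemma~\ref{lem:bounded} gives a natural PL map $c$ with bounded components and $c(0)=0$ that is within $1/2$ of the identity on the unit balls at $a$ and $b$. Every relation in $\Rel(X)$ from $X(a)$ to $X(b)$ is invariant under $c_a\times c_b$. Lemma~\ref{lem:bias} gives (iv).

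\subsection{Proof Step 2}

A set is \emph{semilinear} if it is a finite Boolean combination of affine half-spaces. A \emph{step map} is a map $\rho:V\times[0,1)\to W$ with finite image and semilinear level sets such that, for every $x$, the Lebesgue measure of $\{t:\rho(x',t)\ne\rho(x,t)\}$ tends to $0$ as $x'\to x$. Step maps are closed under sums, under linear maps on $W$, and under PL substitutions for $x$. A \emph{rounding} of $V$ is a step map with $W=V$.

A family of roundings $(\rho^h)_{0<h<1}$ is \emph{$R$-regular} if there is a constant $C$ such that, for all $h$ and all $|x|\le R$:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $|\rho^h(x,t)-x|\le Ch$ for every $t$;
\item on $B(x,h)\times[0,1)$, the value of $\rho^h$ is determined by the signs of at most $C$ affine functions.
\end{enumerate}
Changing the norm only changes $R$ by a fixed factor, and changes $C$. Roundings on the spaces of a diagram are \emph{compatible} if they commute with all its arrows for each fixed $t$. Compatible clippings are defined in the same way.

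A \emph{cell} $(V,G,\mathcal A,\mathcal K)$ consists of:
\begin{itemize}
\item a space $V\ne0$ and a finite group $G\subset GL(V)$;
\item a finite $G$-stable family $\mathcal A$ of proper subspaces, closed under intersection and containing $0$ and every $\Fix(g)$ with $g\ne1$;
\item a finite $G$-stable distributive sublattice $\mathcal K$ of the subspaces of $V$, containing $0$ and $V$.
\end{itemize}
Its \emph{boundary} $\partial V$ is the diagram whose spaces are the $A\in\mathcal A$ and the $V/K$ with $0\ne K\in\mathcal K$. Its arrows are all maps $A\to A'$, $A\to V/K$ and $V/K\to V/K'$ induced by elements of $G$.

\begin{lemma}[Retraction]\label{lem:retract}
There is a $G$-equivariant PL retraction $r$ of $V$ onto $L=\bigcup_{A\in\mathcal A}A$. It is linear on each of finitely many polyhedral cones covering $V$, and maps each of them into a single member of $\mathcal A$.
\end{lemma}

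\begin{proof}
Fix a $G$-invariant inner product. Choose a finite $G$-stable arrangement of linear hyperplanes such that every $A\in\mathcal A$, including $0$, is an intersection of some of them. Its closed faces are pointed cones. For a nonzero face $\tau$, let $v_\tau$ be the sum of the unit generators of its extreme rays. By barycentric subdivision, each $x$ is uniquely a sum $\sum_i\alpha_iv_{\tau_i}$ with $\alpha_i>0$ over a possibly empty chain $\tau_1\subsetneq\dots\subsetneq\tau_k$.

Let $r(x)$ be the sum of the terms with $\tau_i\subseteq L$. This map is equivariant, and it is linear on each closed cone of the subdivision. The retained terms lie in the largest retained face, which lies in one member of $\mathcal A$. If $x\in L$, then $\tau_k\subseteq L$ and all terms are retained. \qed
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
Let $(V,G,\mathcal A,\mathcal K)$ be a cell. Compatible clippings on $\partial V$ extend to a clipping of $V$ that commutes with $G$, with the inclusions $A\to V$ and with the quotient maps $V\to V/K$. The same holds for roundings. Moreover, for every $R$ there is $R'$ such that $R'$-regular families on $\partial V$ extend to an $R$-regular family on $V$.
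\end{lemma}

\begin{proof}
Let $M$ be the intersection of the nonzero members of $\mathcal K$.

\smallskip
\emph{Case 1: $M=0$.} Then $\mathcal K$ has two distinct minimal nonzero members $K,K'$, and $K\cap K'=0$. Thus $V$ is the fibre product of $V/K$ and $V/K'$ over $V/(K+K')$. By compatibility, there is a unique $\rho(x,t)\in V$ with images $\rho_{V/K}(x+K,t)$ and $\rho_{V/K'}(x+K',t)$. It is a fixed linear function of these two images. Hence $\rho$ is a rounding, and regularity is inherited.

Let $0\ne N\in\mathcal K$. The elements $\rho(x,t)+N$ and $\rho_{V/N}(x+N,t)$ agree modulo $K+N$ and modulo $K'+N$. They are equal, since distributivity gives $(K+N)\cap(K'+N)=N$. So $\rho$ commutes with all quotient maps. It follows that $\rho(gx,t)$ and $g\rho(x,t)$ agree modulo $gK$ and $gK'$, so they are equal. Likewise, for $x\in A$, the vectors $\rho(x,t)$ and $\rho_A(x,t)$ agree modulo $K$ and $K'$. The same argument without $t$ treats clippings.

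\smallskip
\emph{Case 2: $M\ne0$.} Every quotient map in question factors through $\pi:V\to V/M$, so it suffices to commute with $\pi$, with $G$ and with the inclusions. Fix a $G$-invariant inner product. The subspace $M$ is $G$-stable. Let $\pr:V\to M$ be the orthogonal projection and $\sigma:V/M\to M^\perp$ the section of $\pi$. Both are equivariant, and $\sigma\pi+\pr=\Id$. Since $\mathcal A$ is closed under intersection, the given maps on its members glue to an equivariant map $c_L$, respectively $\rho_L$, on $L$. Let $r$ be as in Lemma~\ref{lem:retract}.

For clippings, average any clipping of $M$ over $G$ to obtain an equivariant clipping $\kappa$. Put
\[
c(x)=\sigma c_{V/M}(\pi x)+\pr c_L(r(x))+\kappa\bigl(\pr(x-r(x))\bigr).
\]
This map is bounded, PL and equivariant. It equals the identity near $0$, equals $c_L$ on $L$, and satisfies $\pi c=c_{V/M}\pi$.

For roundings, choose $0<\gamma<1$ such that $|gx-x|\ge\gamma\dist(x,L)$ for all $x$ and all $g\ne1$. This is possible because $\Fix(g)\subseteq L$. Given $R$ and $h$, put
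\[
\delta=\gamma h/4,\qquad S=\{x:|x|\le R,\ \dist(x,L)\ge h\}.
\]
Let $z_1,\dots,z_m$ be a maximal $\delta$-separated subset of $S$. For each $i$, the open balls $B(gz_i,2\delta)$, $g\in G$, are pairwise disjoint and miss $L$. Fix a PL function $\beta:V\to[0,1]$ that equals $1$ on the closed unit ball and vanishes outside the open ball of radius $2$. Define the $G$-invariant PL functions
\[
b_i(x)=\sum_{j\le i}\ \sum_{g\in G}\beta\bigl((g^{-1}x-z_j)/\delta\bigr)\qquad(0\le i\le m).
\]
Then $b_0=0$, while $b_m\ge1$ on $S$ and $b_m=0$ on $L$. If $b_{i-1}(x)<b_i(x)$, there is exactly one $g=g_i(x)$ with $x\in B(gz_i,2\delta)$. Put
\[
\eta(x,t)=
\begin{cases}
\pr\bigl(g_i(x)z_i\bigr)&\text{if }b_{i-1}(x)\le t<b_i(x),\\
\pr\rho_L(r(x),t)&\text{if }t\ge b_m(x),
\end{cases}
\]
and
\[
\rho(x,t)=\sigma\rho_{V/M}(\pi x,t)+\eta(x,t).
\]
The map $(x,t)\mapsto\rho_L(r(x),t)$ is a step map, since it agrees with one on each of finitely many closed cones. So $\eta$ has finite image and semilinear level sets. If $t$ differs from all $b_i(x)$, then the case that applies at $(x',t)$, and the element $g_i(x')$, are constant for $x'$ near $x$. By dominated convergence, $\eta$ is a step map. By construction, $\rho$ is equivariant, commutes with $\pi$, and equals $\rho_L$ on $L$.

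It remains to check regularity. Take $R'$ so large that the images of $B(0,R+1)$ under $r$ and $\pi$ lie within radius $R'$ in the spaces of $\partial V$. The constants below do not depend on $h$. Let $|x|\le R$.

For (R1), in the first case of the definition we have $|\eta(x,t)-\pr x|\le2\delta$. In the second case $b_m(x)\le t<1$, so $x\notin S$ and $\dist(x,L)<h$. Since $r$ is a Lipschitz retraction, $|r(x)-x|=O(h)$, and again $|\eta(x,t)-\pr x|=O(h)$. The term $\sigma\rho_{V/M}(\pi x,t)$ is within $O(h)$ of $\sigma\pi x$.

For (R2), a volume count shows that $B(x,h)$ meets only $O(1)$ of the balls $B(gz_i,2\delta)$. Hence the case, and the pair $(i,g_i)$, are determined on $B(x,h)\times[0,1)$ by $O(1)$ affine signs. The image of $B(x,h)$ under $\pi$, and under each linear piece of $r$, is covered by $O(1)$ balls of radius $h$ to which (R2) applies. Pulling back their affine functions, and adding those that define the cones of $r$, completes the proof. \qed
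\end{proof}

\subsection{Proof Step 3}

\begin{lemma}[Natural clippings and roundings]\label{lem:global}
Let $X$ be relationally finite. Then $X$ has a clipping. For every finite set $F$ of objects and every $R$, there are roundings $\rho^h_a$ of all the spaces $X(a)$ that commute with all transports and are $R$-regular for $a\in F$.
\end{lemma}

\begin{proof}
We construct clippings, or roundings for each $h$, on all sorts, so that they commute with all definable maps. We use induction on the dimension $n$. The case $n=0$ is trivial.

Choose a representative $V$ of each definable isomorphism class of $n$-dimensional sorts, taking a sort at an object of $F$ whenever possible. Let $G$ be its group of definable automorphisms, $\mathcal A$ its family of proper definable subspaces, and $\mathcal K$ its lattice of congruences. All three are finite. By Lemmas~\ref{lem:calc} and~\ref{lem:double} they form a cell. Its boundary consists of sorts of smaller dimension and definable maps, so Lemma~\ref{lem:ext} applies. Transfer the extension to the other sorts in the class along definable isomorphisms.

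By $G$-equivariance, the new maps commute with all definable isomorphisms between $n$-dimensional sorts. These induce definable isomorphisms of subspaces and quotients. So the new maps also commute with all inclusions and quotient maps. Any non-invertible definable map $f:V\to W$ between sorts of dimension at most $n$ factors as
\[
V\longrightarrow V/\ker f\longrightarrow\operatorname{im}f\longrightarrow W,
\]
where the middle map is definable and joins sorts of dimension less than $n$. This completes the induction.

The sorts at objects of $F$ form a finite set, closed under passing to boundaries. Let $d$ be their largest dimension. By Lemma~\ref{lem:ext} we can choose in advance radii $R=R_d\le R_{d-1}\le\dots\le R_0$ such that, on this set, $R_{n-1}$-regularity in dimensions less than $n$ yields $R_n$-regularity in dimension $n$. The construction then gives the required regularity. \qed
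\end{proof}

In particular, (iv) implies (iii).

\subsection{Proof Step 4}

We use the following fact~\cite{Ovchinnikov}. Let $f$ be continuous on a closed convex set with nonempty interior, and suppose that at each point it equals one of the affine functions $\ell_1,\dots,\ell_m$. Then $f$ is a maximum of minima of subsets of the $\ell_i$. (Such an $f$ is affine on each chamber cut out by the equations $\ell_i=\ell_j$, so the cited theorem applies.) In particular, $f$ agrees on its domain with a ReLU network whose size depends only on $m$ and the dimension.

Assume (iv), and fix $F$ and $R$. Rescale a clipping $c$ of $X$ so that $c_a$ is the identity on the ball of radius $R$ for $a\in F$. Choose $R_1\ge R$ such that the closed ball $B_a$ of radius $R_1$ contains the image of $c_a$ for $a\in F$. Take $\rho=\rho^h$ from Lemma~\ref{lem:global} for $F$ and $R_1$. At every object $a$, define
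\begin{align*}
Z(a)&=\{\rho_a(c_a(x),t):x\in X(a),\ 0\le t<1\},\\
\Lambda_a(x)&=\int_0^1[\rho_a(c_a(x),t)]\,dt=\sum_{z\in Z(a)}\lambda_z(c_a(x))\,[z],
\end{align*}
where $\lambda_z(x)$ is the measure of $\{t:\rho_a(x,t)=z\}$. Since $c$ and $\rho(\cdot,t)$ commute with the transports, $Z$ is a grid and $\Lambda$ is natural.

The function $\lambda_z$ is continuous by the definition of a step map. The set $\{t:\rho_a(x,t)=z\}$ is a finite union of points and intervals. Their endpoints are $0$, $1$, or solutions in $t$ of the affine equations describing the level set. Hence $\lambda_z$ is a continuous selection from finitely many affine functions, whose number is bounded in terms of the number of those equations. So $\lambda_z$ is PL, and $\Lambda\in\ReLU(X,\R[Z])$.

\emph{Proof of \textup{(A)}.} Let $a\in F$. Cover $B_a$ by $O(h^{-d})$ balls of radius $h$ centred in $B_a$. By (R2), $\rho_a$ takes $O(1)$ values on each, so $|Z(a)|=O(h^{-d})$. By (R1), the restriction of $\lambda_z$ to $B_a$ vanishes outside a ball of radius $O(h)$ about $z$. By (R2), it is therefore a continuous selection from $O(1)$ affine functions. So it agrees on $B_a$ with a network of size $O(1)$. Place these networks in parallel after the fixed network $c_a$. As $c_a$ takes values in $B_a$, the result computes $\Lambda_a$ on all of $X(a)$.

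\emph{Proof of \textup{(B)}.} Naturality of $\Phi$ makes $\theta$ natural. For $a\in F$ and $|x|\le R$,
\[
\theta_a\Lambda_a(x)=\int_0^1\Phi_a(\rho_a(x,t))\,dt,
\]
and (R1) gives the estimate. Uniform continuity on compact sets now shows that $\ReLU(X,Y)$ is dense in $\EqvCont(X,Y)$.

Finally, $\one$ has a clipping, and a direct sum of clippings is a clipping. So (iv) for $X$ implies (iii), and hence (iv), for $\one\oplus X$. This gives (i). Clearly (i) implies (ii), and Theorem~\ref{thm:main} is proved. \qed

\section{Proof of the Burnside Theorem}

If $X$ is relationally finite, definable automorphisms have finite order. Conversely, assume that they all do. By Lemma~\ref{lem:double}, every congruence lattice is then distributive. We claim that every finite diagram of sorts and definable maps carries compatible clippings. Applied to the generating transports, this gives (iii) and hence (iv).

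We use induction on the largest dimension $n$ in the diagram; the case $n=0$ is trivial. Whenever an invertible arrow joins two distinct vertices, identify them along it. We may thus assume that all invertible arrows are loops. Let $V$ be a vertex of dimension $n$. Its invertible loops generate a group $G$ of definable automorphisms. By Schur's theorem, a finitely generated subgroup of $GL_n(\mathbb C)$ whose elements all have finite order is finite~\cite[\S36]{CurtisReiner}. So $G$ is finite.

Let $\mathcal A$ be generated, under $G$ and intersection, by $0$, the spaces $\Fix(g)$ with $g\ne1$, and the images of the non-invertible arrows into $V$. These subspaces are proper, since $n$ is the largest dimension. Let $\mathcal K$ be the lattice generated by $0$, $V$ and the $G$-translates of the kernels of the arrows out of $V$. It is finitely generated and distributive, hence finite. Thus $(V,G,\mathcal A,\mathcal K)$ is a cell.

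Replace every such $V$ by $\partial V$. Replace each non-invertible arrow $f$ by the map it induces, dividing its source by $\ker f$ if the source has dimension $n$, and restricting its target to $\operatorname{im}f$ if the target has dimension $n$. We obtain a finite diagram of sorts and definable maps in dimensions less than $n$. It has compatible clippings by induction. Their extensions under Lemma~\ref{lem:ext} are compatible with the original diagram. This proves the claim.

For the algorithm, generate $\Rel(X)$ in rounds by exact rational linear algebra. Answer yes when a round produces no new relation. Answer no when some relation is the preimage of an automorphism of infinite order of a subquotient; its powers are then distinct. This can be tested, since a rational matrix has finite order exactly when its minimal polynomial is a product of distinct cyclotomic polynomials. By the first part, one of the two events occurs. \qed

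\section{Proof of the Classification of Quivers}

A representation of a quiver obtained from $Q$ by contracting arrows gives a representation of $Q$, with identities on the contracted arrows. This functor is fully faithful. It preserves global sections and the property of defining doubling.

\subsection{In-trees and folds}

\begin{lemma}[In-trees]\label{lem:intree}
An in-tree satisfies \textup{(c)}, and all its representations are relationally finite.
\end{lemma}

\begin{proof}
The functor $\one$ is the indecomposable injective at the root. Path algebras are hereditary, so its quotients are injective. A nonzero map from $\one$ to an indecomposable $M$ therefore has a direct summand as image, and is surjective. There are finitely many quotients of $\one$. If $M(v)\ne0$, every nonzero section of $M$ is nonzero at $v$, where $M$ has dimension one. This proves (c).

Let $X$ be a representation, and append a new root carrying the zero space. Starting from the leaves, let $\mathcal U_v$ be generated under intersection by $0$, $X(v)$ and the images of the members of $\mathcal U_{v'}$ along the arrows $v'\to v$. At the root put $\mathcal D_v=\mathcal U_v$. For the transport $f$ along an arrow $v\to w$, put
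\[
\mathcal D_v=\{U\cap f^{-1}D:U\in\mathcal U_v,\ D\in\mathcal D_w\}.
\]
These finite families are closed under intersections and preimages. They are closed under images because $f(U\cap f^{-1}D)=f(U)\cap D$.

Write $x_w$ for the transport of $x$ to $w$. Consider the finitely many relations
\[
[D,D',w]=\{(x,y)\in D\oplus D':x_w=y_w\},
\]
where $D\in\mathcal D_a$, $D'\in\mathcal D_b$, and $w$ is reachable from both $a$ and $b$. They include the transports and zero maps. They are closed under converse and intersection, as the vertices reachable from $b$ form a chain. If $w$ precedes or equals $w'$ on that chain, then $[D,D',w]$ followed by $[E,E',w']$ equals $[D'',E',w']$, where $D''=\{x\in D:x_w\in(D'\cap E)_w\}$. The other case follows by taking converses. So these relations contain $\Rel(X)$. \qed
\end{proof}

\begin{lemma}[Folds]\label{lem:fold}
Let $Q'$ be a fold of $Q$. If all representations of $Q'$ have clippings, so do all representations of $Q$. Condition \textup{(c)} holds for $Q$ if and only if it holds for $Q'$, and then $Q'$ has $k+1$ fewer indecomposables with nonzero sections.
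\end{lemma}

\begin{proof}
Let $\mathcal F$ be the category of representations $W$ of $Q\setminus\{v_0,\dots,v_k\}$ equipped with a chain of $k+1$ subspaces of $W(d)\oplus W(d')$.

Decompose the sequence $X(v_k)\to\dots\to X(v_0)\to X(d)\oplus X(d')$ into interval representations. This writes a representation of $Q$ as a direct sum of intervals supported on the $v_i$ and a representation in which these maps are injective. Representations of the latter kind form a category equivalent to $\mathcal F$. Dually, a representation of $Q'$ is a direct sum of intervals supported on the $v_i$ and a representation in which all maps $X(d)\oplus X(d')\to X(v_i)$, $(x,y)\mapsto x_{v_i}-y_{v_i}$, are surjective. Taking kernels identifies the latter with $\mathcal F$ too.

In both descriptions, the global sections are the sections $w$ of $W$ for which $(w_d,w_{d'})$ lies in the smallest subspace of the chain. Over $Q$, the $k+1$ intervals containing $v_k$ have one-dimensional spaces of sections, and the other intervals have none. Over $Q'$, no interval has a nonzero section. This proves the assertions about (c).

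A clipping $c$ of the $Q'$-version of an object of $\mathcal F$ restricts to $W$, and $c_d\times c_{d'}$ preserves each subspace $\{x_{v_i}=y_{v_i}\}$. It therefore gives a clipping of the $Q$-version. Intervals have clippings, and clippings pass to direct sums. \qed
\end{proof}

These lemmas and Theorem~\ref{thm:main} give (d)$\Rightarrow$(a) and (d)$\Rightarrow$(c). The implication (a)$\Rightarrow$(b) is trivial.

\paragraph{Proof that \textup{(c)} implies \textup{(d)}.}
Let $J_n$ be the unipotent Jordan block of size $n$. If $Q$ is not a tree, put $J_n$ on one arrow of a cycle and identities elsewhere. This gives infinitely many indecomposables with nonzero sections. So $Q$ is a tree.

If $Q$ is not an in-tree, choose a vertex $v_0$ of out-degree at least two with no other such vertex upstream of it. Its out-degree is exactly two. Otherwise $Q$ contracts to a star with three outward arrows, where a plane with three distinct one-dimensional quotients is indecomposable and has two independent sections. Neither $v_0$ nor a vertex upstream has in-degree at least two. Otherwise $Q$ contracts to a star with two inward and two outward arrows. There $\R^n\oplus\R^n$, with its two projections and the graphs of $I$ and $J_n$, is indecomposable and has a nonzero section for every $n$.

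Hence a fold is available at $v_0$. By Lemma~\ref{lem:fold} we can repeat the argument, and the process terminates in an in-tree. \qed

\subsection{Forbidden stars}

An \emph{arm of type $(o,n)$} is a path leaving a central vertex, with $o$ outward and $n$ inward arrows in any order. Put a space $V$ at the centre. Choose a chain of $o+n$ subspaces of $V$, and call the $o$ smallest \emph{kernels} and the others \emph{supports}. Walking outwards from $V/0$, assign subquotients to the vertices: at an outward arrow divide by the next larger kernel, and at an inward arrow restrict to the next smaller support. By induction along the arm, every support is definable in $V$, and every kernel is a congruence on the smallest support (on $V$ if $n=0$).

An \emph{arm of type $(o,*)$} consists of $o$ outward arrows and two further arrows entering its endpoint from leaves. It makes a chain of $o$ kernels into congruences, and makes any two subspaces containing them definable.

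\begin{lemma}[Forbidden stars]\label{lem:stars}
Each star with three arms of the following types has a representation that defines doubling.
\[
\begin{array}{rl@{\qquad}rl@{\qquad}rl}
0:&(1,0)(1,0)(1,0)&0^*:&(1,0)(0,*)(1,0)&4:&(1,0)(2,0)(0,4)\\
1:&(2,0)(2,0)(0,1)&1^*:&(2,0)(1,*)(0,1)&5:&(1,1)(2,0)(0,2)\\
2:&(1,0)(3,0)(0,2)&2^*:&(1,0)(2,*)(0,2)&6:&(1,2)(3,0)(0,1)\\
3:&(1,1)(4,0)(0,1)&3^*:&(1,1)(3,*)(0,1)&7:&(1,0)(2,1)(0,3)
\end{array}
\]
\end{lemma}

\begin{proof}
The central space has as basis an initial segment of $p,q,e,f,g,m$. Put $P=\spn{p,q}$, $s=p+q$ and $s'=p+2q$. In each case $P$ will be definable, $\spn p$ and $\spn q$ will be congruences on $P$, and one of the following will hold.
\begin{enumerate}[label=(\Roman*),leftmargin=2.6em]
\item $\spn s$ is a congruence on $P$. Then Lemma~\ref{lem:double} applies.
\item $\spn s$ and $\spn{s'}$ are definable. Then moving along $\spn p,\spn q,\spn p$ defines $tq\mapsto ts\mapsto ts'\mapsto2tq$.
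\end{enumerate}
Below, $K$ and $N$ denote kernels on the first and second arms, $B$ denotes supports on the third, and $A$ denotes any other supports. Subscripts are dimensions. The notation $N\colon w_1,w_2,\dots$ means $N_i=\spn{w_1,\dots,w_i}$. In formulas, intersections are taken before sums.

In type 0 take $V=P$ with kernels $\spn p,\spn s,\spn q$. In types 1--4, each of the three displayed spaces is, by Lemma~\ref{lem:calc}, a congruence on a definable subspace containing $P$. They meet $P$ in $\spn p,\spn q,\spn s$, respectively, so (I) holds.

\smallskip
\emph{Type 1} ($\dim V=3$). Take $K\colon e,p$; \ $N\colon e+q,s$; \ $B_2=P$. Use
\[
K_2,\qquad K_1+N_1,\qquad N_2.
\]

\emph{Type 2} ($\dim V=4$). Take $K_2=\spn{e,f}$; \ $N\colon f+p,e+q,s$; \ $B_2=P$, $B_3=\spn{p,q,e}$. Use
\[
K_2+N_1,\qquad K_2\cap B_3+N_2\cap B_3,\qquad N_3.
\]

\emph{Type 3} ($\dim V=5$). Take $K_2=\spn{f,g}\subset A_4=\spn{p,q,f,g}$; \ $N\colon e+f,g+p,e+q,s$; \ $B_3=\spn{p,q,e}$. Here $P=A_4\cap B_3$ and $A_4+N_1=V$. Use
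\[
K_2+N_2\cap A_4,\qquad (K_2+N_1)\cap B_3+N_3\cap B_3,\qquad N_4.
\]

\emph{Type 4} ($\dim V=6$). Take $K_3=\spn{f,g,m}$, $N_2=\spn{m+p,g+e+q}$ and $N_4=N_2+\spn{e,f+s}$. For $2\le i\le5$, let $B_i$ be spanned by the first $i$ basis vectors. Use
\[
K_3+N_2,\quad (K_3\cap B_5+N_2\cap B_5)\cap B_3+N_4\cap B_3,\quad K_3\cap B_4+N_4\cap B_4.
\]

In types 0--3, the congruences $\spn p$ and $\spn q$ do not use the last kernel on the second arm. Let $N$ be the preceding kernel, or $0$ in type 0. Replace the last arrow by two inward arrows defining $N+\spn s$ and $N+\spn{s'}$. As $N\cap P=0$, this gives (II) in types $0^*$--$3^*$.

In types 5--7, the first two displayed spaces give the congruences $\spn p,\spn q$ on $P$. The last two are definable and meet $P$ in $\spn s,\spn{s'}$, so (II) holds.

\smallskip
\emph{Type 5} ($\dim V=3$). Take $K_1=\spn p\subset A_2=P$; \ $N\colon e,q$; \ $B\colon e+s,s'$. Use
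\[
K_1,\qquad N_2,\qquad B_1+N_1,\qquad B_2.
\]

\emph{Type 6} ($\dim V=4$). Take $K_1=\spn p\subset A_2=P\subset A_3=\spn{p,q,e}$; \ $N\colon f,e,q$; \ $B_2=\spn{e+s,f+s'}$. Use
\[
K_1,\qquad N_3,\qquad B_2\cap A_3+N_2,\qquad B_2+N_1.
\]

\emph{Type 7} ($\dim V=4$). Take $K_2=\spn{e,f}$; \ $N\colon e+p,q$ inside $A_3=\spn{p,q,e}$; \ $B\colon f+s,s',p$. Here $P=A_3\cap B_3$. Use
\[
K_2\cap A_3+N_1,\qquad N_2,\qquad B_1+K_2,\qquad B_2.
\]
This covers all twelve types. \qed
\end{proof}

\paragraph{Proof that \textup{(b)} implies \textup{(d)}.}
By Lemma~\ref{lem:bounded}, no representation of $Q$ defines doubling. So $Q$ is a tree: otherwise put $\R$ at every vertex, multiplication by $2$ on one arrow of a cycle, and identities elsewhere. Also, $Q$ contracts to none of the stars in Lemma~\ref{lem:stars}.

If $Q$ has one sink, it is an in-tree. Otherwise, by type 0, all sinks lie on a path joining two of them. Every arrow off this path points towards it, or it would lead to another sink. By type $0^*$, the branches attached at interior vertices of the path have at most one leaf in total.

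Suppose that there is no such branch. A fold with $k=0$ replaces $\leftarrow\rightarrow$ on the path by $\rightarrow\leftarrow$. After finitely many such folds, every vertex has out-degree at most one, and we have an in-tree.

In the remaining case $Q$ has a centre with three arms
\[
(o_1,n_1)(o_2,n_2)(0,k),\qquad 1\le o_1\le o_2,\quad k\ge1.
\]
Here we write $n_i=*$ whenever the arm ends in a branching in-tree, whatever inward arrows it has before that. Such an arm contracts to types $(o,*)$ and $(o,0)$ for every $o\le o_i$.

Type 1 forces $o_1=1$. Suppose that $o_2\ge2$; then type $1^*$ forces $n_1\ne*$. If $k\ge2$, types $2$, $5$, $2^*$ and $4$ force $o_2=2$, $n_1=0$, $n_2\ne*$ and $k\le3$, and type 7 forces $n_2=0$ when $k=3$. If $k=1$, $n_1\ge1$ and $o_2\ge3$, types $3$, $3^*$ and $6$ force $o_2=3$, $n_2\ne*$ and $n_1=1$. So $Q$ belongs to one of six families:
\[
\begin{array}{ll@{\qquad}ll}
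F_1:&(1,n_1)(1,n_2)(0,k),&F_4:&(1,0)(2,n)(0,2),\ n\ne*,\\
F_2:&(1,0)(o,n)(0,1),\ o\ge2,&F_5:&(1,1)(3,n)(0,1),\ n\ne*,\\
F_3:&(1,n_1)(2,n_2)(0,1),\ n_1\ne*,&F_6:&(1,0)(2,0)(0,3).
\end{array}
\]
Folds at sources of degree two move an outward arrow to the start of each of the first two arms. A fold at the centre then produces
\[
(o_1-1,n_1+1)(o_2-1,n_2+1)(k,0),\qquad\text{where }*+1=*.
\]
After reordering the arms, this sends $F_6\to F_5\to F_4\to F_3\to F_1$, and it sends $F_1$ to in-trees. In $F_2$ it lowers $o$ by one, until $F_1$ is reached. This proves (d) and completes the proof of Theorem~\ref{thm:quiver}. \qed

\section{Specializations}

Call $X$ \emph{universal} if it satisfies the conditions of Theorem~\ref{thm:main}.

\subsection{Groups/Groupoids}

\begin{corollary}\label{cor:group}
A feature functor on a groupoid is universal if and only if every isotropy group acts through a finite group.
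\end{corollary}

\begin{proof}
An infinite image violates (iv). If the images are finite, average a clipping at one object of each component and transport it to the others. \qed
\end{proof}

\subsection{Monoids and signals}

\begin{corollary}
Suppose that, in suitable bases, every output coordinate of every transport is $0$ or $\pm$ an input coordinate. Then $X$ is universal. If instead the transports include the three maps $\R^3\to\R^2$ that add two coordinates and keep the third, then even $\Lip(\one\oplus X,X)$ is not dense.
\end{corollary}

\begin{proof}
In the first case, clip every coordinate to $[-1,1]$. In the second, the three kernels are distinct lines in a plane, so Lemmas~\ref{lem:double} and~\ref{lem:bounded} apply. \qed
\end{proof}

Theorem~\ref{thm:main} cannot be obtained through equivariant polynomials, or through any smooth equivariant approximation. Let the monoid of all self-maps of $\Omega=\{1,2,3\}$ act by pullback on $X=\R^\Omega$ and on
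\[
Y=\{y\in\R^{\Omega^3}:y_{iij}=y_{iji}=y_{jii}=y_{iii}\text{ for all }i,j\}.
\]
The natural maps have the form $\Phi(x)_{ijk}=m(x_i,x_j,x_k)$, where
\[
m(u,u,v)=m(u,v,u)=m(v,u,u)=m(u,u,u).
\]
The median is an example. If $m$ is $C^1$, its three partial derivatives vanish on the diagonal, so $m(u,u,u)$ is constant. Thus $X$ is universal, but natural $C^1$ maps do not approximate the median.

\subsection{Posets}

A node of an ADE diagram is \emph{minuscule} if it is any node of $A_n$, a leaf of $D_n$, an end of a long arm of $E_6$, or the end of the longest arm of $E_7$.

\begin{corollary}[Hierarchies]
Let the Hasse diagram of a finite poset be a rooted tree. If transports point towards the root, every feature functor is universal. If they point away from the root, this holds if and only if the tree is an ADE diagram and the root is minuscule.
\end{corollary}

\begin{proof}
The first assertion is Lemma~\ref{lem:intree}. For the second, select the trees with exactly one source in the proof of Theorem~\ref{thm:quiver}. They are the paths and the members of $F_1,\dots,F_6$ with no inward arrow on the first two arms, rooted at the end of the third. The families $F_1,F_2,F_3$ give $D_n$, while $F_4$ gives $E_6$ and $F_6$ gives $E_7$. \qed
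\end{proof}

\subsection{Sheaves/Graphs}

A cellular sheaf on a finite simple graph is a representation of its vertex--edge incidence quiver. The following holds for either direction of the incidence arrows.

\begin{corollary}[Cellular sheaves]
All cellular sheaves on a finite connected graph are universal if and only if the graph is a path. A sheaf with invertible restriction maps is universal if and only if its monodromy group is finite. Universality of a sheaf with rational restriction maps on any finite regular CW complex is decidable.
\end{corollary}

\begin{proof}
The incidence quiver of a path folds to an in-tree. A cycle in the graph gives a cycle in the quiver, and a vertex of degree at least three in a tree gives a contraction to type 0. If the restriction maps are invertible, the natural self-maps correspond to the self-maps of one stalk that commute with the monodromy, so Corollary~\ref{cor:group} applies through condition (iii). The last assertion is Theorem~\ref{thm:burnside} for the face poset. \qed
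\end{proof}

\end{document}
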